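# Stein Goodness-of-fit Tests on Unknown Riemannian Manifolds from Noisy Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Data modelled on a manifold are usually recorded with noise, and the manifold itself is often unknown. Neither the normalization constant of a model nor its Stein operator is then available. We determine how well the model can still be tested. We consider compact $d$-dimensional submanifolds of $\mathbb R^D$ with bounded $C^{r+1}$ geometry, densities bounded in $C^r$ and bounded below, and $n$ observations with isotropic Gaussian noise of known level $\sigma\in[n^{-\gamma},1]$, where $\gamma<1/(4r+d)$. Let $m_n$ solve $m\log(1+\sigma^2m)=\log n$. For smooth kernels such as the Gaussian, the minimax separation rate is $m_n^{-2r}$ in the zeroth order kernel Stein discrepancy, $m_n^{-(2r-1)}$ in the first and second order discrepancies, and $m_n^{-r}$ in $L^2$. A single test attains all four rates without estimating the manifold. At a fixed noise level, not knowing the manifold can thus turn a quadratic sample complexity into an exponential one. For $d\le4r$, we also locate, within a factor $\sqrt{\log n}$, the noise level at which root-$n$ testing in the zeroth order discrepancy becomes impossible.

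## 1 Introduction

Many models for directions, orientations and shapes are unnormalized densities with respect to the volume element of a Riemannian manifold. Kernel Stein discrepancies allow such models to be tested without their normalization constants [7, 17]. Building on [3], Xu and Matsuda [20] defined manifold kernel Stein discrepancies (mKSD) of zeroth, first and second order and compared the resulting tests. They also suggested latent space models as an application.

These tests use the manifold in two ways: the observations must lie on it, and the operator is built from its metric. Both requirements fail for latent manifolds, where one sees a noisy point cloud and has an energy function on the ambient space. The normalization constant is then an unknown parameter that no amount of computation can supply. It is natural to ask whether a Stein-type test can still dispense with it, and at what statistical cost.

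Earlier work treats the two difficulties separately or for other purposes. Minimax testing is understood for kernel Stein tests with exact observations [14], and for noisy observations on a known space, such as the line [5] or the sphere [15]. For unknown manifolds, minimax rates are available for the support, tangent spaces and curvature [1], and for the volume measure in Wasserstein loss [9], with at most a small bounded noise. Under Gaussian noise, [12] gave logarithmic upper and lower bounds for estimating the support, which do not match, and [8, 10] estimate the geometry when the noise is small. We know of no published separation rate for goodness-of-fit on an unknown manifold under Gaussian noise.

In this paper, we obtain such rates up to constants. They are governed by the solution $m_n$ of

$$m\log(1+\sigma^2m)=\log n,\tag{1}$$

which satisfies

$$m_n\asymp\frac{\sqrt{\log n}}{\sigma}\quad\text{if }\sigma^2\log n\le1,\qquad m_n\asymp\frac{\log n}{\log(1+\sigma^2\log n)}\quad\text{otherwise}.$$

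Under the regularity conditions of Section 2, and for $n^{-\gamma}\le\sigma\le1$ with $\gamma<1/(4r+d)$, the minimax separation rate in a discrepancy $\mathsf D$ is $m_n^{-e(\mathsf D)}$, with the following exponents.

| $\mathsf D$ | $\mathrm{mKSD}^{(0)}$ | $\mathrm{mKSD}^{(1)}$ | $\mathrm{mKSD}^{(2)}$ | $L^2(M)$ |
|---|---|---|---|---|
| $e(\mathsf D)$ | $2r$ | $2r-1$ | $2r-1$ | $r$ |

For fixed $\sigma>0$, detecting a zeroth order discrepancy of size $\epsilon$ therefore takes $\exp\{\Theta(\epsilon^{-1/(2r)}\log(1/\epsilon))\}$ observations. On a known manifold, $O(\epsilon^{-2})$ observations suffice for a sufficiently wide Gaussian kernel. The obstruction is geometric: wrinkles that the noise hides still add area, and added area looks like added density.

Our test rests on an identity that compares close pairs of observations with single observations. After presenting it, we construct the test, extend it to an unknown noise level, and derive a confidence band for model criticism. We then give the lower bounds and apply the same tools to the normalization constant. Proofs are in the supplementary material.

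Several ingredients have antecedents. Double and triple collisions were used to test uniformity on an unknown finite set in [4], and the squared bias of pair statistics is familiar from [13]. Hermite estimators and moment matching come from [6, 19], and estimation of a noise level through positivity of moments from [16]. Degrees of the form (1) occur in polynomial approximation of the Gaussian [2]. Adding length by spirals goes back to Nash [18].

## 2 Background

### 2.1 Noisy Data on Unknown Manifolds

Fix integers $r\ge1$ and $1\le d<D$. Let $B$ and $B'$ be the centered balls of radii $L$ and $2L$ in $\mathbb R^D$.

**Manifolds.** The class $\mathfrak M$ consists of the compact smooth $d$-dimensional submanifolds $M\subset B$ without boundary that have the following property. Within distance $1/L$ of each of its points, $M$ coincides in some Cartesian coordinates with the graph of a smooth $f:\mathbb R^d\to\mathbb R^{D-d}$ with $\|f\|_{C^{r+1}}\le L$. Up to constants, this is the class of [1, 9]. We take $L$ large enough that $\mathfrak M$ contains a $C^{r+1}$-neighborhood of the torus in Section A.5. Integrals over $M$ use its volume element, and $\|\psi\|_{C^j(M)}$ is the infimum of the $C^j$ norms of extensions of $\psi$ to $\mathbb R^D$.

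**Densities.** The model is a known smooth function $\tilde q:\mathbb R^D\to(0,\infty)$. It defines

$$q_M=\tilde q/Z(M),\qquad Z(M)=\int_M\tilde q .$$

The true density $p$ on $M$ satisfies $\|p\|_{C^r(M)}\le L'$ and $p\ge1/L'$. We take $L'$ so large that every $q_M$ satisfies these bounds with $L'/2$.

**Observations.** We observe

$$Y_i=X_i+\sigma\xi_i,\qquad i=1,\dots,n,$$

where $X_i\sim p$ and $\xi_i\sim\mathcal N(0,I_D)$ are all independent. The null hypothesis is $H_0:p=q_M$, with $M\in\mathfrak M$ unknown. The level $\sigma\le1$ is known, except in Theorem 3.

### 2.2 Kernel Stein Discrepancies on $M$

Let $k$ be a smooth positive definite kernel on $\mathbb R^D$ whose RKHS $\mathcal H$ is dense in $C^1(B)$. The Gaussian kernel and the exponential-trace kernel of [20] qualify. Let $\Pi$ be the orthogonal projection onto the tangent space of $M$, and let $H$ be the mean curvature vector. We use the coordinate-free form of the three operators of [20]:

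$$\mathcal A^{(0)}f=f-\mathbb E_{q_M}f,\qquad \mathcal A^{(2)}f=\mathcal A^{(1)}\nabla f,$$

$$\mathcal A^{(1)}\mathbf f=\frac{\operatorname{div}_M(\tilde q\,\Pi\mathbf f)}{\tilde q}=\operatorname{tr}(\Pi\,\nabla\mathbf f)+\langle\mathbf f,H+\Pi\nabla\log\tilde q\rangle .$$

All three have mean zero under $q_M$. The discrepancy $\mathrm{mKSD}^{(c)}$ is the supremum of $\mathbb E_p[\mathcal A^{(c)}f]$ over the unit ball of $\mathcal H$, or of $\mathcal H^D$ when $c=1$. In particular, $\mathrm{mKSD}^{(0)}$ is the maximum mean discrepancy. The $L^2$ discrepancy is $\|p-q_M\|_{L^2(M)}$.

Fix $\alpha\in(0,1/2)$. The *minimax separation* $\epsilon_n(\mathsf D)$ is the infimum of those $\epsilon$ for which some test has type I error at most $\alpha$ for every $M$, and type II error at most $\alpha$ for every $(M,p)$ with $\mathsf D\ge\epsilon$.

Constants $c,C$ may change from line to line. They may depend on $r,D,L,L',\tilde q,k,\alpha,\gamma$, but not on $n,m,\sigma,M,p$. All theorems concern sufficiently large $n$.

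## 3 Stein Identity on Unknown $M$

### 3.1 Collision Identity

Put $\varrho=p/\tilde q$ on $M$, so that $H_0$ says that $\varrho$ is constant. For $\ell=1,2,3$, define

$$J_\ell(\psi)=\int_M\psi\varrho^\ell,\qquad\bar\varrho=\frac{J_2(1)}{J_1(1)},$$

$$S(\psi)=J_2(\psi)-\bar\varrho J_1(\psi)=\int_M\psi\,\varrho(\varrho-\bar\varrho),$$

$$\mathcal V=J_3(1)-\bar\varrho J_2(1)=\int_M\varrho(\varrho-\bar\varrho)^2 .$$

Since $\mathcal V=S(\varrho-\bar\varrho)$, we have $S=0$ if and only if $p=q_M$. This serves as our Stein identity. Its advantage is that $J_\ell$ is the rate of weighted $\ell$-fold collisions, which can be measured with ambient distances alone.

Let $\Lambda$ be a real Schwartz function whose Fourier transform is supported in the unit ball and equals one near the origin. Write $\Lambda_m=m^D\Lambda(m\,\cdot)$ and $\psi_m=\Lambda_m*\psi$. Let $\mathcal C$ be the set of functions supported in $B'$ with $C^r$ norm at most one, and let $\varphi(x)=k(x,\cdot)$.

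**Proposition 1.** *Let $m\ge1$.*

1. *For each $C'$ there is $C$ such that $\sup_{\psi\in\mathcal C}|S(\psi_m)|\le C'm^{-2r}$ implies $\mathsf D\le Cm^{-e(\mathsf D)}$ for all four discrepancies.*
2. *We have $\mathrm{mKSD}^{(0)}\le C\{\|S(\tilde q\varphi)\|_{\mathcal H}+|S(\tilde q)|+\mathcal V\}$.*

### 3.2 Collision Kernel

Let $K$ be a real radial Schwartz function on $\mathbb R^D$ with Fourier transform supported in the unit ball and $\int_{\mathbb R^d}K(z,0)\,dz=1$. Choose $c_1,\dots,c_{2r}$ with $\sum_jc_j=1$ and $\sum_jc_jj^i=0$ for $1\le i<2r$. Set

$$K_m(x)=\sum_{j=1}^{2r}c_j(m/j)^dK(mx/j).$$

This kernel does not depend on $M$. After integration in both variables, its error has twice the pointwise order, although $M$ is curved and has only $r+1$ bounded derivatives.

**Lemma 1.** *If $\psi$ and $\psi'$ have $C^r(M)$ norm at most one and $m\ge1$, then*

$$\sup_{x\in M}\Big|\int_MK_m(x-x')\psi'(x')\,dx'-\psi'(x)\Big|\le Cm^{-r},$$

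$$\Big|\int_M\!\int_M\psi(x)K_m(x-x')\psi'(x')\,dx'dx-\int_M\psi\psi'\Big|\le Cm^{-2r}.$$

## 4 Goodness-of-fit Tests on Unknown $M$

### 4.1 Estimating the Collision Rates

Let $b$ be smooth, supported in $B'$ and equal to $1/\tilde q$ on $B$. Define

$$f_{\ell,\psi}(x_1,\dots,x_\ell)=\psi_m(x_1)\prod_{i=1}^\ell b_m(x_i)\prod_{i=2}^\ell K_m(x_1-x_i).$$

Let $P_{\ell,\psi}$ be its Taylor polynomial at the origin of degree $\lceil C_1m\rceil$, with $C_1$ as in Lemma 2 below. We remove the noise by applying $e^{-\sigma^2\Delta/2}$, where $\Delta$ is the Euclidean Laplacian. On polynomials this is a finite sum. The estimator is the U-statistic

$$\hat J_\ell(\psi)=\frac{(n-\ell)!}{n!}\sum_{i_1,\dots,i_\ell\ \mathrm{distinct}}\big(e^{-\sigma^2\Delta/2}P_{\ell,\psi}\big)(Y_{i_1},\dots,Y_{i_\ell}).$$

Smooth test functions such as $1$ and $\tilde q\varphi$ are first multiplied by a smooth cutoff that equals one on $B$ and is supported in $B'$.

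**Theorem 1.** *For $m\ge1$, put*

$$A_m=C\exp\{Cm\log(1+\sigma^2m)\},\qquad v_\ell=A_mn^{-1/2}(1+m^d/n)^{(\ell-1)/2}.$$

*For every fixed smooth $\psi$ with values in a separable Hilbert space,*

$$\mathbb E\|\hat J_\ell(\psi)-J_\ell(\psi)\|\le C_\psi(m^{-2r}+v_\ell).\tag{2}$$

*Moreover,*

$$\mathbb E\sup_{\psi\in\mathcal C}|\hat J_\ell(\psi)-J_\ell(\psi_m)|\le C(m^{-2r}+m^{d/2}v_\ell).\tag{3}$$

The ratio $\bar\varrho$ lies in a known compact subinterval of $(0,\infty)$. Let $\hat\varrho$ be $\hat J_2(1)/\hat J_1(1)$ truncated to this interval, and put

$$\hat S=\hat J_2-\hat\varrho\hat J_1,\qquad\hat{\mathcal V}=\hat J_3(1)-\hat\varrho\hat J_2(1).$$

The error of $\hat\varrho$ is at most $C\sum_{\ell\le2}|\hat J_\ell(1)-J_\ell(1)|$. Hence $\hat S$ satisfies (2) and (3) with $\ell=2$, and $\hat{\mathcal V}$ satisfies (2) with $\ell=3$.

### 4.2 Goodness-of-fit Testing with Collisions

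> **Algorithm 1.**
> **Input:** $Y_1,\dots,Y_n$, the model $\tilde q$, the noise level $\sigma$ and the test size $\alpha$.
> 1. Set $m=c_0m_n$.
> 2. Compute $T=\sup_{\psi\in\mathcal C}|\hat S(\psi)|$.
>
> **Output:** Reject $H_0$ if $T>C_0m^{-2r}$.

**Theorem 2.** *Let $\gamma<1/(4r+d)$ and $n^{-\gamma}\le\sigma\le1$. For suitable constants $c_0$ and $C_0$, Algorithm 1 has level $\alpha$ over $\mathfrak M$. Its power is at least $1-\alpha$ whenever $\mathsf D\ge Cm_n^{-e(\mathsf D)}$ for one of the four discrepancies.*

**Unknown noise level.** The noise level can be estimated accurately enough from the same data, because removing too much noise makes the second moment of some polynomial negative.

**Theorem 3.** *Suppose that only a bound $\sigma\le\bar\sigma$ is known, where $n^{-\gamma}\le\bar\sigma\le1$ and $\gamma<1/(8r+8+2D)$. Then there is a test with the guarantees of Theorem 2, uniformly over $\sigma\in[0,\bar\sigma]$, with $m_n$ computed from $\bar\sigma$.*

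## 5 Model Criticism on Unknown $M$

Following the use of test locations in [11, 20], define the witness $\mathbf s=S(\varphi)\in\mathcal H$ and its estimate $\hat{\mathbf s}=\hat S(\varphi)$. Suppose that $k>0$. Then $\mathbf s(v)>0$ exactly when the average of $p/\tilde q$ with local weight $k(v,\cdot)\varrho$ exceeds its global average $\bar\varrho$. In this sense, the model puts too little mass near $v$.

Eq. (2), Markov's inequality and the reproducing property give the following.

**Corollary 1.** *Under the null and under every alternative of Section 2.1, with probability at least $1-\alpha$,*

$$|\hat{\mathbf s}(v)-\mathbf s(v)|\le C(m^{-2r}+v_2)\sqrt{k(v,v)}\qquad\text{for all }v\in\mathbb R^D .$$

Locations may therefore be optimized on the same data. With probability at least $1-\alpha$, every location at which the band excludes zero is reported with the correct sign.

## 6 Comparison between mKSDs

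**Minimax rates.** The next theorem applies to all tests, with unrestricted access to $\tilde q$ and unlimited computation.

**Theorem 4.** *If $1/n\le\sigma\le1$, then $\epsilon_n(\mathsf D)\ge c\,m_n^{-e(\mathsf D)}$ for all four discrepancies. Consequently, in the range of Theorem 2,*

$$\epsilon_n(\mathsf D)\asymp m_n^{-e(\mathsf D)} .$$

*If $D\ge d+3$, the lower bound for $\mathrm{mKSD}^{(0)}$ persists when the alternatives are restricted by $\|p/q_M-1\|_{C^j(M)}\le C_jm_n^{-2r}$, for any fixed $j$.*

The last assertion shows that even slowly varying departures are hidden. The first and second order discrepancies have a further factor $m_n$ because they involve the mean curvature, which can correlate with oscillations of the density that the noise also hides.

**The cost of the unknown manifold.** Take the kernel $k(x,x')=e^{-|x-x'|^2/8}$, whose spectral density is proportional to $e^{-2|\omega|^2}$. The average of $e^{i\omega^\top Y_j+\sigma^2|\omega|^2/2}$ over $j$ estimates the characteristic function of $X$ without bias and with variance at most $e^{|\omega|^2}/n$. If $M$ is known, this gives separation $O(n^{-1/2})$ in $\mathrm{mKSD}^{(0)}$ for every $\sigma\le1$. If $M$ is unknown and $\sigma>0$ is fixed, Theorem 4 gives $(\log\log n/\log n)^{2r}$, already for plane curves.

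**Root-$n$ testing.** For the zeroth order discrepancy in low dimension, we can treat all noise levels. We put $m_n=\infty$ when $\sigma=0$.

**Theorem 5.** *Let $d\le4r$ and $0\le\sigma\le1$. Then*

$$c\,(n^{-1/2}+m_n^{-2r})\le\epsilon_n(\mathrm{mKSD}^{(0)})\le C(n^{-1/2}+\sigma^{2r}).$$

*If $\sigma\ge n^{-\gamma}$ with $\gamma<1/(4r)$, then $\epsilon_n(\mathrm{mKSD}^{(0)})\asymp m_n^{-2r}$.*

Thus root-$n$ testing is possible when $\sigma\le n^{-1/(4r)}$, and impossible when $\sigma\gg n^{-1/(4r)}\sqrt{\log n}$. For every $r$, the condition on $d$ includes the two-dimensional torus and $\mathrm{SO}(3)$.

**Normalization constant.** Under the model, $\bar\varrho=1/Z(M)$.

**Theorem 6.** *Let $p=q_M$ and $n^{-\gamma}\le\sigma\le1$, with $\gamma<\min\{1/(4r),\,2/(4r+d)\}$. For $m=c_0m_n$ with $c_0$ small,*

$$\sup_{M\in\mathfrak M}\mathbb E\,|1/\hat\varrho-Z(M)|\le Cm_n^{-2r}.$$

*If $D\ge d+3$ and $\tilde q\equiv1$, so that $Z(M)$ is the volume, no estimator has a smaller order of maximal risk.*

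**What remains open.** Theorem 5 leaves a logarithmic gap when $\sigma=n^{-1/(4r)+o(1)}$. Below the range of Theorem 2, we do not determine the rate for the other three discrepancies, nor for $\mathrm{mKSD}^{(0)}$ when $d>4r$. Our critical values depend on the constants of the class, and we have not studied a data-driven calibration.

## Supplementary Material

## A Proofs and Derivations

The graph condition gives, uniformly over $\mathfrak M$, the bounds $c\le\operatorname{vol}M\le C$ and $\operatorname{vol}(M\cap B(z,t))\le Ct^d$, and a cover of $M$ by $Ct^{-d}$ balls of radius $t\le1$. It also shows that, for $j\le r$, the $C^j(M)$ norm is equivalent to the $C^j$ norm in graph charts. In particular, $\varrho$, $1/\varrho$ and $\Pi$ are bounded in $C^r(M)$, and $H$ is bounded in $C^{r-1}(M)$. We use the standard estimates

$$\|\psi-\psi_m\|_\infty\le Cm^{-j}\|\psi\|_{C^j},\qquad\|\psi_m\|_{C^{j+i}}\le Cm^i\|\psi\|_{C^j}\quad(i,j\ge0).\tag{4}$$

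### A.1 Characterization by the Collision Identity

*Proof of Proposition 1.* Since $\int_M(\psi-\mathbb E_{q_M}\psi)\tilde q=0$,

$$\int_M\psi(p-q_M)=\int_M(\psi-\mathbb E_{q_M}\psi)\,\tilde q\,(\varrho-\bar\varrho)=S\Big(\frac{\tilde q(\psi-\mathbb E_{q_M}\psi)}{\varrho}\Big).\tag{5}$$

Let $\|S\|=\sup_{\psi\in\mathcal C}|S(\psi)|$. Then $\mathcal V=S(\varrho-\bar\varrho)\le C\|S\|$. By (4) and the Cauchy–Schwarz inequality,

$$\|S\|\le\sup_{\psi\in\mathcal C}|S(\psi_m)|+Cm^{-r}\mathcal V^{1/2}\le C'm^{-2r}+Cm^{-r}\|S\|^{1/2}.$$

Hence $\|S\|$ and $\mathcal V$ are at most $Cm^{-2r}$. By (5),

$$\|p-q_M\|_{L^2}\le Cm^{-r},\qquad\Big|\int_M\psi(p-q_M)\Big|\le Cm^{-2r}\|\psi\|_{C^r(M)} .$$

This settles the $L^2$ and zeroth order cases. For $c=1,2$ and $f$ in the unit ball, $\psi=\mathcal A^{(c)}f$ has an extension bounded in $C^{r-1}$. Writing $\psi=\psi_m+(\psi-\psi_m)$ and using (4), we obtain

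$$\mathbb E_p\psi=\int_M\psi(p-q_M)\le Cm\cdot m^{-2r}+Cm^{-(r-1)}m^{-r}.$$

This proves part 1. For part 2, note that $\bar\varrho(\varrho-\bar\varrho)=\varrho(\varrho-\bar\varrho)-(\varrho-\bar\varrho)^2$. The first equality in (5) then gives

$$\bar\varrho\,(\mathbb E_p\varphi-\mathbb E_{q_M}\varphi)=S(\tilde q\varphi)-S(\tilde q)\,\mathbb E_{q_M}\varphi+O(\mathcal V).\qquad\square$$

### A.2 Bias of the Collision Kernel

*Proof of Lemma 1.* By approximation, assume that $\psi$ and $\psi'$ are smooth. A partition of unity reduces the claim to $\psi$ supported in a ball of radius $1/(4L)$ centered on $M$. Multiply $\psi'$ by a cutoff that equals one on the concentric ball of radius $1/(2L)$ and is supported in that of radius $1/L$. The discarded part contributes $O(m^{-2r})$, because $K$ decays rapidly.

Write $x=(u,f(u))$ and $x'=(u+hz,f(u+hz))$. Then

$$\frac{x'-x}{h}=(z,\bar Fz),\qquad\bar F=\int_0^1\nabla f(u+thz)\,dt .$$

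Let $g$ and $g'$ be $\psi$ and $\psi'$ multiplied by the volume density of the chart. They have compact support and bounded $C^r$ norm. The double integral with kernel $h^{-d}K(\cdot/h)$ equals

$$I(h)=\iint K(z,\bar Fz)\,g(u)\,g'(u+hz)\,du\,dz .$$

This formula is smooth in $h$, including at zero. Since $K$ is radial, $I(0)=\int_M\psi\psi'$.

We claim that $|I^{(2r)}(h)|\le C$. Each term of this derivative is the product of $g(u)$, a derivative of $K$ at $(z,\bar Fz)$, and factors of the forms

$$(z\cdot\nabla_u)^ig'(u+hz),\qquad(z\cdot\nabla_u)^i\int_0^1t^i\,\nabla f(u+thz)z\,dt,$$

whose orders $i$ sum to $2r$. At most one factor has $i>r$. If one does, integrate by parts $i-r$ times in $u$ along $z$. That factor is left with order $r$, and every other factor has order at most $(2r-i)+(i-r)=r$. The function $g$ and the matrix $\bar F$ inside $K$ receive at most $i-r\le r$ derivatives.

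Thus only derivatives of $g$, $g'$ and $\nabla f$ of order at most $r$ remain. The powers of $|z|$ are integrable against the derivatives of $K$, since $|(z,\bar Fz)|\ge|z|$. This proves the claim.

Taylor's formula and the choice of $c_j$ now give $\sum_jc_jI(j/m)=I(0)+O(m^{-2r})$. For the pointwise assertion, fix $u$ and use Taylor's formula of order $r$, without integration by parts. $\square$

### A.3 Error of the Statistics

**Lemma 2.** *Let $f$ on $\mathbb R^{\ell D}$, $\ell\le3$, have Fourier transform supported in the ball of radius $5m$. Suppose that $|f|\le w$, where $w(x+v)\le w(x)(1+m|v|)^{6D+6}$ for all real $x,v$. For a sufficiently large constant $C_1$, the Taylor polynomial $P$ of $f$ of degree $\lceil C_1m\rceil$ satisfies*

$$|P(x)-f(x)|\le Ce^{-m}w(x),\qquad|P(x+v)|\le Cw(x)(1+|v|)^{Cm}\tag{6}$$

*for all $x\in B^\ell$ and $v\in\mathbb C^{\ell D}$.*

*Proof.* The function $f$ is reproduced by convolution with a Schwartz kernel at scale $1/m$ that has a smooth compactly supported Fourier transform. The Paley–Wiener bound for this kernel gives $|f(x+v)|\le Cw(x)e^{Cm|v|}$ for real $x$ and complex $v$. By Cauchy's estimate, the homogeneous Taylor term of degree $j\ge1$ is at most $Cw(0)(Cm|z|/j)^j$ at $z$.

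For large $C_1$, the terms of degree above $C_1m$ therefore sum to at most $Cw(0)e^{-2m}$ on $|z|\le2L+1$. Also $w(0)\le(Cm)^{6D+6}w(x)$ on $B^\ell$. This proves the first inequality, and the second for $|v|\le1$. For $|v|>1$, summing the retained terms gives the bound $Cw(0)e^{Cm}(2L+|v|)^{\lceil C_1m\rceil}$, which has the required form. $\square$

*Proof of Theorem 1.* Put $G(x)=(1+m|x|)^{-2D-2}$. Up to a constant factor, Lemma 2 applies to $f_{\ell,\psi}$ with

$$w(\mathbf x)=w_0(x_1)\prod_{i=2}^\ell m^dG(x_1-x_i).$$

Here $w_0=1$ when $\psi$ is bounded, and $w_0=m^DG(\cdot-z)$ when $\psi$ is the point mass $\delta_z$. For Hilbert-valued $\psi$, apply the lemma to inner products with unit vectors. The volume bound gives

$$\sup_x\int_Mm^dG(x-x')\,dx'\le C.\tag{7}$$

*Bias.* For a polynomial $P$, we have $\mathbb E\,(e^{-\sigma^2\Delta/2}P)(x+\sigma\xi)=P(x)$. Hence (4), (6) and (7) give

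$$\mathbb E\hat J_\ell(\psi)=\int_M\psi_m\varrho\,(\varrho+E)^{\ell-1}+O(m^{-2r}),\qquad E(x)=\int_MK_m(x-x')\varrho(x')\,dx'-\varrho(x).$$

By Lemma 1, the term linear in $E$ is $O(m^{-2r})$, and $E^2=O(m^{-2r})$. So $\mathbb E\hat J_\ell(\psi)=J_\ell(\psi_m)+O(m^{-2r})$, uniformly over $\mathcal C$. For a fixed smooth $\psi$, (4) allows $\psi_m$ to be replaced by $\psi$.

*Variance.* We have $(e^{-\sigma^2\Delta/2}P)(y)=\mathbb E\,P(y+i\sigma\xi')$ with $\xi'$ standard Gaussian. By (6), each summand of $\hat J_\ell$ is bounded by $Cw(\mathbf X)\prod_iV_i$, where

$$V_i=\mathbb E_{\xi'}(1+\sigma|\xi_i|+\sigma|\xi'|)^{Cm}.$$

The $V_i$ are independent of each other and of the $X_i$. If $\sigma^2m\le1$, the Gaussian moment generating function gives $\mathbb EV_i^2\le Ce^{C\sigma^2m^2}$. Otherwise, Gaussian moments give $\mathbb EV_i^2\le(1+C\sigma\sqrt m)^{Cm}$. In both cases the bound has the form of $A_m$.

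Disjoint index tuples are independent, and a fraction $O(n^{-j})$ of the pairs of tuples share exactly $j\ge1$ indices. For such a pair, the factors $m^dG$ form a connected multigraph with $2\ell-j$ vertices and $2\ell-2$ edges. Bound $j-1$ of the edges by $m^d$, so that a tree remains. Bound the two factors $w_0$ by the mean of their squares, and integrate along the tree using (7). Summing over $j$ gives

$$\mathbb E\|\hat J_\ell-\mathbb E\hat J_\ell\|^2\le v_\ell^2\;\mathbb E\,w_0(X)^2,\tag{8}$$

after adjusting the constants in $A_m$. Taking $w_0=1$ proves (2).

For (3), linearity gives $\hat J_\ell(\psi)=\int_{B'}\psi(z)\hat J_\ell(\delta_z)\,dz$. For $\delta_z$, (7) shows that

$$\mathbb E\,w_0(X)^2\le Cm^{2D-d}(1+m\operatorname{dist}(z,M))^{-2D-2}.$$

The $t$-neighborhood of $M$ has volume at most $Ct^{D-d}$ for $t\le1$. Hence the square root of this bound has integral at most $Cm^{d/2}$ over $B'$. Together with (8), this proves (3). $\square$

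### A.4 Level and Power

*Proof of Theorem 2.* For $m=c_0m_n$ with $c_0\le1$, (1) gives $A_m\le Cn^{Cc_0}$. Also $m\le Cn^\gamma\log n$, and $m\to\infty$ uniformly in $\sigma\le1$. Since $\gamma(4r+d)<1$, a small $c_0$ ensures $m^{d/2}v_2\le Cm^{-2r}$. By (3) and Markov's inequality, for a large $C_0$,

$$\Big|T-\sup_{\psi\in\mathcal C}|S(\psi_m)|\Big|\le C_0m^{-2r}$$

with probability at least $1-\alpha$. Under $H_0$ we have $S=0$, which gives the level. If $\mathsf D\ge Cm_n^{-e(\mathsf D)}$ with $C$ large, Proposition 1 shows that the supremum exceeds $2C_0m^{-2r}$, which gives the power. $\square$

*Proof of Theorem 3.* Compute $m=c_0m_n$ and $A_m$ from $\bar\sigma$, and put $\delta=m^{-2r-2}$. We need two facts about polynomials.

First, a polynomial of degree at most $2m$ that is bounded by one on $B'$ is at most $(1+C|v|)^{2m}$ in modulus at $x+v$, for $x\in B$ and complex $v$. This is the Bernstein–Walsh inequality, and it gives the second bound of (6) with $w=1$.

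Second, for any $P$ satisfying that bound, $e^{t\Delta/2}P(x)=\mathbb E\,P(x+\sqrt t\,\xi)$ is a polynomial in $t\in\mathbb C$, and it is bounded by $Cw(x)$ on $|t|\le m^{-2}$. The Schwarz lemma gives

$$|e^{t\Delta/2}P(x)-P(x)|\le C|t|m^2w(x),\qquad|t|\le m^{-2}.\tag{9}$$

Let $\mathcal F$ be the set of real polynomials of degree at most $m$ that are bounded by one on $B'$. Let $\hat Q(\tau,F)$ be the average of $(e^{-\tau\Delta/2}F^2)(Y_i)$ over the first half of the sample. Its mean is

$$Q(\tau,F)=\mathbb E_p\big[e^{(\sigma^2-\tau)\Delta/2}F^2\big].$$

Let $\hat\tau$ be the smallest $\tau\in\delta\mathbb N\cap[0,\bar\sigma^2]$ with $\inf_{F\in\mathcal F}\hat Q(\tau,F)<-\delta$. If there is none, let $\hat\tau=\bar\sigma^2$.

Expand $F^2$ in an Auerbach basis of the polynomials of degree at most $2m$, under the supremum norm on $B'$. There are $O(m^D)$ coefficients, each at most one in modulus. As in Section A.3, each basis element has sampling error at most $A_mn^{-1/2}$. Summing over the basis and the grid gives

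$$\mathbb E\sup_{\tau,F}|\hat Q-Q|\le Cm^D\delta^{-1}A_mn^{-1/2}.$$

This is $o(\delta)$ for small $c_0$, by the assumption on $\gamma$. So with probability tending to one uniformly, the supremum is below $\delta$. We work on this event.

If $\tau\le\sigma^2$, then $Q(\tau,F)$ is the expectation of a square. Hence $\hat\tau\ge\sigma^2$.

For the other direction, take a graph chart with coordinates $(u,z)$ and multiply $z_1-f_1(u)$ by a cutoff. This gives a function $F_0$ that vanishes on $M$, is bounded in $C^{r+1}$, and satisfies $\mathbb E_p|\nabla F_0|^2\ge c$. Take the Taylor polynomial of degree $\lfloor m\rfloor$ of $\Lambda_{cm}*F_0$, with $c$ small, and rescale it by a constant. By (4) and the tail estimate in the proof of Lemma 2, we obtain $F\in\mathcal F$ with

$$\|F\|_{C^2(B')}\le C,\qquad\sup_M|F|\le Cm^{-r-1},\qquad\mathbb E_p|\nabla F|^2\ge c .$$

Thus $Q(\sigma^2,F)\le C\delta$. Applying (9) to the bounded polynomial $\Delta F^2$ gives

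$$\partial_\tau Q(\tau,F)=-\mathbb E_p\big[|\nabla F|^2+F\Delta F\big]+O(|\tau-\sigma^2|m^2).$$

The right side is at most $-c$ as long as $|\tau-\sigma^2|=O(\delta)$. So $Q(\tau,F)\le-2\delta$ at some $\tau\in\delta\mathbb N$ with $\tau\le\sigma^2+C\delta$. Whether or not this point exceeds $\bar\sigma^2$, we conclude that $0\le\hat\tau-\sigma^2\le C\delta$.

Now run Algorithm 1 on the second half of the sample, with $\hat\tau$ in place of $\sigma^2$ in $\hat J_\ell$. The variance bound (8) holds with $\bar\sigma$. By (7) and (9), the additional bias is at most $C\delta m^2=Cm^{-2r}$. The proof of Theorem 2 therefore applies, with $\alpha/2$ in place of $\alpha$. $\square$

### A.5 Wrinkles Hidden by Noise

Let $y=(y_1,y')$ range over the unit sphere $\mathcal S\subset\mathbb R^d$. When $d=1$, take only the point $y=1$. Put $\rho=2+y_1$, identify $\mathbb R^2$ with $\mathbb C$, and define the torus $M_*\subset\mathbb R^{d+1}$ and its unit normal by

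$$x_*(\theta,y)=(\rho e^{i\theta},y'),\qquad\mathbf n(\theta,y)=(y_1e^{i\theta},y').$$

For an integer $m$ and a small constant $\kappa>0$, let $a=\kappa m^{-r-1}$ and $N=3m$. We use two maps of $(\theta,\omega,y)$:

$$\mathsf x=x_*+a\cos\omega\;\mathbf n\quad\text{(wrinkle)},\qquad\mathsf x=(x_*,\,a\rho e^{i\omega})\quad\text{(spiral, for }D\ge d+3).$$

Substituting a phase $\omega=\Omega(\theta)$ gives a manifold. For each phase below, the $j$th derivative is $O(m^j)$ for $j\ge1$. The manifold is thus within $C\kappa$ of $M_*$ in $C^{r+1}$, and it belongs to $\mathfrak M$ when $\kappa$ is small.

In both cases, the $\theta$-direction is orthogonal to the $y$-directions. Writing $v=\Omega'(\theta)$ and $R=1+a\cos\omega$, the volume element is $\mathcal J(\omega,y,v)\,d\theta\,dy$, with

$$\mathcal J=R^{d-1}\sqrt{(2+Ry_1)^2+a^2v^2\sin^2\omega}\qquad\text{or}\qquad\mathcal J=\mathcal J_0(y)\sqrt{1+a^2v^2},\tag{10}$$

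respectively, where $\mathcal J_0$ does not depend on the phase.

**Lemma 3.** *Let $1/n\le\sigma\le1$ and $m=\lceil C_2m_n\rceil$, with $C_2$ a large constant. Let $\nu_0$ and $\nu_1$ be laws of $(\theta,\omega,y)$ with the same $y$-marginal. Suppose that, given $y$, they assign the same mean to $e^{i(j_1\theta+j_2\omega)}$ whenever $|j_1|,|j_2|\le m$. Then the two laws of $\mathsf x+\sigma\xi$ are within $n^{-2}$ in total variation.*

*Proof.* For a Borel set $E$, the function $U(x)=\Pr(x+\sigma\xi\in E)$ is entire, and $|U(x+iv)|\le e^{|v|^2/(2\sigma^2)}$. Shifting one of the two angles by $\pm it$ gives $\mathsf x$ an imaginary part of norm at most $C\sinh t$. By a contour shift, a Fourier coefficient of $U\circ\mathsf x$ with $j=\max(|j_1|,|j_2|)$ is therefore at most

$$\exp\{-jt+C\sigma^{-2}\sinh^2t\}.$$

Take $t=c\log(1+\sigma^2m)$ with $c\le1/4$. The inequality $\sqrt{1+x}\log(1+x)\le x$ gives $\sinh^2t\le t^2e^{2t}\le c\,t\,\sigma^2m$. For small $c$ and $j>m$, the coefficient is thus at most $e^{-jt/2}$.

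Coefficients with $j\le m$ contribute equally under the two laws. The others sum to at most $Cm^2e^{-mt/2}$. Since $mt\ge cC_2\log n$ and $m\le n^2$, this is below $n^{-2}$ for large $C_2$. $\square$

*Proof of Theorem 4.* Take $m$ as in Lemma 3. Below, $O(m^{-\infty})$ means smaller than every power of $1/m$, together with each derivative.

*The null.* Let $\beta\in\{0,\kappa m^{-r}\}$, and put

$$\phi(\theta)=\theta+\tfrac12\sin\theta,\qquad\Gamma(s)=s+\beta\sin s,\qquad\eta=(\Gamma^{-1})'.$$

Let $M_0$ be the manifold with phase $\Omega=\Gamma(N\phi)$. Along it, $\Omega'$ equals $v(\theta,\omega)=N\phi'(\theta)/\eta(\omega)$. The law $q_{M_0}$ is $W(\theta,\Omega(\theta),y)\,d\theta\,dy$, where

$$W(\theta,\omega,y)=\tilde q(\mathsf x)\,\mathcal J(\omega,y,v(\theta,\omega))/Z(M_0).$$

Each derivative of $W$ is bounded uniformly in $m$.

*The alternative.* Let $M_1$ be the manifold with phase $N\theta$. For $|j_1|,|j_2|\le m$, define

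$$c_{j_1j_2}(y)=\frac1{2\pi}\int_0^{2\pi}W(\theta,\Omega(\theta),y)\,e^{-i(j_1\theta+j_2\Omega(\theta))}\,d\theta .$$

Give $M_1$ the real measure $W_1\,d\theta\,dy$, where

$$W_1(\theta,y)=\sum_{|j_1|,|j_2|\le m}c_{j_1j_2}(y)\,e^{i(j_1+Nj_2)\theta}.$$

The frequencies $j_1+Nj_2$ are distinct. So this measure has mass one, and it matches the null exactly in the sense of Lemma 3.

To identify $W_1$, expand

$$W(\theta,\Gamma(s),y)\,e^{-ij_2\beta\sin s}=\sum_{j\in\mathbb Z}F_j(\theta,y)e^{ijs}.$$

The left side has uniformly bounded derivatives, because $|j_2|\beta\le1$. The contribution of $F_j$ to $c_{j_1j_2}$ has phase $(j-j_2)N\phi(\theta)-j_1\theta$. If $j\ne j_2$, the derivative of this phase has modulus at least $|j-j_2|m/2$, and its higher derivatives are $O(|j-j_2|m)$. Repeated integration by parts shows that these terms total $O(m^{-\infty})$.

After the substitution $\omega=\Gamma(s)$, the term $j=j_2$ is the $(j_1,j_2)$ Fourier coefficient of $W\eta$. The partial Fourier sum of $W\eta$ differs from $W\eta$ by $O(m^{-\infty})$. Dividing $W_1$ by the volume element of $M_1$, we find that its density $p$ satisfies

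$$\frac p{\tilde q}=\frac{\eta(\omega)}{Z(M_0)}\,\frac{\mathcal J(\omega,y,v(\theta,\omega))}{\mathcal J(\omega,y,N)}\bigg|_{\omega=N\theta}+O(m^{-\infty}).\tag{11}$$

By (10) and (11), $p/q_{M_1}-1$ has $C^r$ norm $O(\kappa)$. Hence $p$ is positive and belongs to the model when $\kappa$ is small. By Lemma 3, the laws of the $n$ observations under $(M_0,q_{M_0})$ and $(M_1,p)$ are within $1/n$ in total variation. No test can have both errors at most $\alpha$ on this pair. It remains to bound the discrepancies between $p$ and $q_{M_1}$. Write $q_*=q_{M_*}$.

*Zeroth order.* Take the wrinkle with $\beta=0$. Then (11) becomes

$$Z(M_0)\,p/\tilde q=1+\tfrac12a^2N^2\,g\sin^2(N\theta)+o(m^{-2r}),\qquad g=(\phi'^2-1)/\rho^2 .$$

Since $a^2N^2=9\kappa^2m^{-2r}$, every $f\in\mathcal H$ satisfies

$$m^{2r}\int_{M_1}f\,(p-q_{M_1})\to\tfrac94\kappa^2\operatorname{Cov}_{q_*}(f,g).$$

The function $g$ is not constant, so the limit is nonzero for some $f\in\mathcal H$. Thus $\mathrm{mKSD}^{(0)}\ge cm^{-2r}$.

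For the spiral with $\beta=0$, (11) gives $p/\tilde q\propto(1+a^2N^2\phi'^2)^{1/2}+O(m^{-\infty})$. The same argument applies with $g=\phi'^2$. Now $p/q_{M_1}-1$ is $O(m^{-2r})$ in every $C^j$, which proves the last assertion of the theorem.

*The other discrepancies.* Take the wrinkle with $\beta=\kappa m^{-r}$. Since $\eta=1-\beta\cos\omega+O(\beta^2)$, normalizing (11) gives

$$p/q_{M_1}=1-\beta\cos(N\theta)+O(m^{-2r}).$$

This proves the $L^2$ bound.

The parametrizations of $M_1$ and $M_*$ agree up to $O(m^{-r})$, as do their derivatives of order at most two, with one exception. The second $\theta$-derivative for $M_1$ contains the additional term $-aN^2\cos(N\theta)\,\mathbf n$. Hence, for a fixed smooth vector field $\mathbf f$,

$$\mathcal A^{(1)}_{M_1}\mathbf f=\mathcal A^{(1)}_{M_*}\mathbf f-aN^2\cos(N\theta)\,\langle\mathbf f,\mathbf n\rangle/\rho^2+O(m^{-r}).$$

The left side is bounded and has mean zero under $q_{M_1}$. The densities of $q_{M_1}$ and $q_*$ in $(\theta,y)$ differ by $O(m^{-r})$. Multiplying by $p/q_{M_1}-1$ and averaging the oscillations, we obtain

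$$\mathbb E_p[\mathcal A^{(1)}\mathbf f]=\tfrac12\beta aN^2\,\mathbb E_{q_*}\big[\langle\mathbf f,\mathbf n\rangle/\rho^2\big]+O(m^{-2r}).$$

Here $\beta aN^2=9\kappa^2m^{-(2r-1)}$. Since $\mathcal H$ is dense in $C^1(B)$, the expectation on the right is nonzero for some $\mathbf f\in\mathcal H^D$, and also for some $\mathbf f=\nabla f$ with $f\in\mathcal H$. This gives the bounds for the first and second orders. $\square$

### A.6 Root-$n$ Testing and the Normalization Constant

*Proof of Theorem 5.* Reject when

$$\|\hat S(\tilde q\varphi)\|_{\mathcal H}+|\hat S(\tilde q)|+|\hat{\mathcal V}|>C(m^{-2r}+v_3).$$

All three population quantities vanish under $H_0$. By (2), Markov's inequality and part 2 of Proposition 1, this test shows that $\epsilon_n\le C(m^{-2r}+v_3)$.

For $m=\min(n^{1/(4r)},1/\sigma)$, we have $A_m\le C$ and $m^d\le n$, which gives the first upper bound. If $\sigma\ge n^{-\gamma}$ with $\gamma<1/(4r)$, take $m=c_0m_n$ with $c_0$ small. Then $v_3\le Cn^{Cc_0-1/2}\le Cm^{-2r}$, which gives the second.

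For the lower bound $cn^{-1/2}$, fix $f\in\mathcal H$ that is not constant on $M_*$, and let $p=q_*\{1+cn^{-1/2}(f-\mathbb E_{q_*}f)\}$. Its discrepancy has order $n^{-1/2}$. The $\chi^2$ divergence between the $n$-samples is $O(c^2)$ even before noise is added, so no test succeeds when $c$ is small. The term $m_n^{-2r}$ follows from Theorem 4 when $\sigma\ge1/n$, and it is $O(n^{-1/2})$ otherwise. $\square$

*Proof of Theorem 6.* By (2), the risk is at most $C(m^{-2r}+v_2)$. The two restrictions on $\gamma$ ensure, for small $c_0$, that $A_mn^{-1/2}$ and $A_mm^{d/2}/n$ are both $O(m^{-2r})$.

For the lower bound, take $m$ as in Lemma 3 and the spirals with phases $N\theta$ and $2N\theta$. By (10), their uniform distributions have the same $y$-marginal, and $\theta$ is uniform given $y$. All Fourier coefficients with $0<\max(|j_1|,|j_2|)\le m$ vanish for both. By Lemma 3, the two samples are within $1/n$ in total variation. The volumes are in the ratio

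$$\Big(\frac{1+4a^2N^2}{1+a^2N^2}\Big)^{1/2}\ge1+cm^{-2r}.$$

Le Cam's two-point argument completes the proof. $\square$
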